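\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ot}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Hardness of Existence and the Multiplicity of Likelihood Maxima in Ordered Stereotype Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With fixed category scores, one linear program decides whether the ordered stereotype model has a finite maximum likelihood estimate (MLE), and every critical point of the likelihood is a global maximum. We show that estimating a single score removes both properties, the first unless $\mathrm{P}=\mathrm{NP}$. With three response categories, ungrouped observations, and a growing number of binary covariates, deciding existence is NP-hard. Hence no efficiently checkable certificate can take the place of a separating direction unless $\mathrm{NP}=\mathrm{coNP}$. In the same setting, $n$ observations can produce $2^{\Omega(n)}$ strict local maxima even though the encompassing multinomial logit model has overlap. Both results come from a construction that encodes the support function of a planar projection of a rational polytope in the profile likelihood, at an exponentially small scale. When the numbers of rows and response categories grow, existence is NP-hard and coNP-hard already for two-way tables, and remains so if every MLE that exists is promised to have a large likelihood margin. One part of the geometry survives. For full-rank data with all $m$ categories observed, the log-likelihood has compact upper level sets exactly when the $m-1$ cumulative binary splits of the response have overlap.
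\end{abstract}

\section{Introduction}

An analyst who fits an ordinal regression often prefers to let the data determine the spacing of the response categories. The ordered stereotype model of \citet{anderson} does this by giving each category a score that multiplies a common linear predictor. With three categories, only one number is added to a concave estimation problem. It is natural to expect that the usual check for separation can be adapted to so small a change, and that a few starting values will locate all maxima. We show that both expectations fail in the worst case.

For logistic regression, a finite maximum likelihood estimate (MLE) exists exactly under overlap \citep{silvapulle,albert}. \citet{shr} extend this criterion to latent polyhedral models with strictly threshold-increasing probabilities, check it by one linear program, and derive uniqueness from strict log-concavity. Their thresholds must be linear in the parameter, which covers stereotype models with fixed scores. For estimated scores they show that overlap in the encompassing multinomial logit model is sufficient for existence, and they note that their uniqueness argument does not apply. The software of \citet{rsh} relies on this sufficient condition. For reference-ratio models, a different nonlinear family, \citet{tail} give examples in which separation does not decide existence. On two-way tables, the stereotype model is the row-column association model of \citet{goodman} with ordered column scores. Order restrictions in association models were studied by \citet{ack}, and the computational difficulties of association models by \citet{haberman}. We know of no earlier complexity lower bound for existence in the stereotype model, and of no earlier exponential lower bound on its number of local maxima.

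Our first result concerns existence. Deciding whether a finite MLE exists is NP-hard with three categories, even if every covariate vector is binary and has at most three ones. The number of covariates grows, but the data contain no large counts or high-precision entries. Thus, unless $\mathrm{P}=\mathrm{NP}$, the linearity assumption of \citet{shr} cannot be relaxed to admit even this one scalar while retaining an efficient exact criterion. With a growing number of categories, the problem is NP-hard and coNP-hard for a single categorical predictor with a growing number of levels.

Our second result concerns the shape of the likelihood. With three categories and binary covariates, $n$ observations can produce $2^{\Omega(n)}$ strict local maxima. These data have overlap in the encompassing model, so an MLE exists and every fixed-score problem has a unique solution.

Some ingredients come from optimization. \citet{pardalos} and \citet{matsui} proved that a single nonconvex direction can make optimization over a polytope NP-hard. We use their idea of encoding binary choices in a low-dimensional projection, in a form close to Matsui's. \citet{ahmadi} established hardness of attainment for polynomial optimization. A stereotype likelihood offers neither polyhedral constraints on its coefficients nor a choice of objective. Our main task is to produce both from individual observations, accurately enough to decide whether a supremum is attained.

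Section~\ref{sec:model} sets up the model and identifies the property that overlap still characterizes. Section~\ref{sec:profile} encodes polytopes in profile likelihoods. Section~\ref{sec:existence} proves the lower bounds for existence, and Section~\ref{sec:modes} constructs the local maxima.

\section{Ordered Stereotype Models and Separation}
\label{sec:model}

\subsection{Likelihood and Structure Vectors}

The data are $n$ pairs $(\bm x_i,y_i)\in\R^d\times[m]$, where $[m]=\{1,\ldots,m\}$ and $m\ge3$. With linear predictors $u_i=\bm x_i'\bm\theta$, the model and its log-likelihood are
\begin{equation}
\pi_j(u)=\frac{\exp(\alpha_j+\phi_ju)}{\sum_{l=1}^m\exp(\alpha_l+\phi_lu)},
\qquad
\ell=\sum_{i=1}^n\log\pi_{y_i}(u_i),
\end{equation}
where $\alpha_1=0$ and $0=\phi_1\le\phi_2\le\cdots\le\phi_m=1$. A finite MLE is a global maximizer on this closed parameter space. In complexity statements the observations are listed one by one, and reductions are polynomial-time many-one reductions.

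We call the data \emph{regular} if every category occurs and the vectors $(1,\bm x_i')'$ span $\R^{d+1}$. Write $\bm\beta=(\alpha_2,\ldots,\alpha_m,\bm\theta')'$. For fixed $\bm\phi$, the structure set $\mathcal S(\bm\phi)$ consists of the vectors $\bm s_{ij}$, $j\ne y_i$, defined by
\[
\bm s_{ij}'\bm\beta=\alpha_{y_i}-\alpha_j+(\phi_{y_i}-\phi_j)u_i.
\]
For regular data these vectors span the space of $\bm\beta$. Indeed, if $\alpha_j+\phi_ju_i=0$ for all $i,j$, then $j=m$ gives $\bm\theta=\bm0$, and hence $\bm\beta=\bm0$. \emph{Overlap} then means that no nonzero $\bm\beta$ has $\bm s_{ij}'\bm\beta\ge0$ for all $i,j$. The \emph{encompassing model} replaces $\phi_j\bm\theta$ by a free vector for each $j\ge2$, and its overlap is defined in the same way.

\subsection{Overlap of the Binary Splits}

For $k\in[m-1]$, split $k$ is \emph{separated} if some nonzero $(c,\bm\theta)$ satisfies $u_i\le c$ whenever $y_i\le k$ and $u_i\ge c$ whenever $y_i>k$. Otherwise it has overlap.

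\begin{prop}
\label{prop:splits}
For regular data the following are equivalent:
\begin{enumerate}[(a)]
\item The set $\{\ell\ge c\}$ is compact for every $c\in\R$.
\item $\mathcal S(\bm\phi)$ has overlap for every admissible $\bm\phi$.
\item Each of the $m-1$ splits has overlap.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $(c,\bm\theta)$ separates split $k$. Take $\phi_j=1\{j>k\}$ and $\alpha_j=-c\phi_j$. Then $\ell$ is nondecreasing along the ray through $\bm\beta\neq\bm0$. Hence (a) implies (c).

Suppose that a nonzero $\bm\beta$ violates overlap of $\mathcal S(\bm\phi)$. Then $\bm\theta\ne\bm0$, since otherwise the presence of every category would make all $\alpha_j$ equal to zero. Choose $k$ with $\phi_k<\phi_{k+1}$. If $y_i\le k<y_l$, adding the comparisons of $y_i$ and $y_l$ at the two observations gives $(\phi_{y_l}-\phi_{y_i})(u_l-u_i)\ge0$. Thus split $k$ is separated, and (c) implies (b).

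Under (b), $\min_{i,j}\bm s_{ij}'\bm\beta$ is continuous and negative on the compact set of pairs $(\bm\beta,\bm\phi)$ with $\|\bm\beta\|=1$. Therefore $\ell\le\min_{i,j}\bm s_{ij}'\bm\beta\le-C\|\bm\beta\|$ for some $C>0$, which gives (a).
\end{proof}

A separated split is also a separation of the encompassing model. The converse fails, for example when categories 1 and 3 both occur at $x=0$ and $x=1$ and category 2 occurs only at $x=2$. Condition (c) is therefore a strictly weaker sufficient condition for existence than that of \citet{shr}. It can be checked by $m-1$ linear programs.

\subsection{Separation at a Tied Score}

Given data $\D$, form $\D^+$ by adding one observation of category 1, one of category 2, and a new covariate that indicates these two observations. Their other covariates are zero, so their common predictor $u_*$ is a free parameter. We call these two observations the \emph{switch}.

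\begin{lemma}
\label{lem:switch}
Let $\D$ satisfy the conditions of Proposition~\ref{prop:splits}, and let $\ell$ be the log-likelihood of $\D^+$.
\begin{enumerate}[(a)]
\item If $\phi_2$ is bounded away from zero on $\{\ell\ge c\}$, then this set is compact.
\item Every finite MLE satisfies $\phi_2>0$ and $\pi_2(u_*)<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All terms of $\ell$ are negative. On $\{\ell\ge c\}$, the parameters other than $u_*$ are therefore bounded, and $\pi_1(u_*),\pi_2(u_*)\ge e^c$. This bounds $\alpha_2+\phi_2u_*$ and proves (a). For (b), the equation $\partial\ell/\partial u_*=0$ reads
\[
\phi_2\{1-2\pi_2(u_*)\}=2\sum_{j\ge3}\phi_j\pi_j(u_*)>0.\qedhere
\]
\end{proof}

Whether the switch prevents existence depends on which scores the remaining data favor. For instance, consider two tables whose rows are the levels of a categorical predictor,
\[
\begin{pmatrix}W&W&W\\W&W&2W\\1&1&0\end{pmatrix},
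\qquad
\begin{pmatrix}W&W&W\\W&2W&4W\\1&1&0\end{pmatrix}.
\]
The first has no finite MLE, because the saturated likelihood is approached with $\phi_2=0$ and $u_*\to-\infty$. In the second, the upper two rows are fitted exactly at $\phi_2=1/2$ and at no other score. Requiring $\phi_2\le1/4$ lowers their maximal log-likelihood by a positive multiple of $W$, so Lemma~\ref{lem:switch}(a) gives a finite MLE for large $W$. The tables have identical structure sets for every $\bm\phi$. No criterion based on these sets alone can therefore be exact. The next two sections address criteria that may use all of the data.

\section{Polyhedral Representation of Profile Likelihoods}
\label{sec:profile}

In this section $m=3$, and we write $a=\alpha_2$, $b=\alpha_3$, and $\phi=\phi_2$. Let
\[
P=\{\bm z\in\R^\nu:f_i(\bm z)\le0,\ i\in[r]\},\qquad \nu\ge2,
\]
be nonempty. The $f_i$ are affine forms with integer coefficients, and they include $\pm z_j-1$ for every $j$. The \emph{size} $S$ of the system is the sum of $\lceil\log_2(1+|c|)\rceil$ over all its coefficients and constant terms $c$. Define
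\begin{equation}
\Psi(\psi)=\max_{\bm z\in P}(2\psi z_1-z_2)-\psi^2,
\qquad
\Psi^*=\max_{\psi\ge0}\Psi(\psi)=\max_{\bm z\in P}\{(z_1)_+^2-z_2\}.
\end{equation}
The maximum over $\psi$ is attained in $[0,1]$, and $\Psi\ge-4$ on this interval. Fix an accuracy $\varepsilon<1$ that is a power of two. We construct data whose rescaled profile log-likelihood is within $\varepsilon$ of $\Psi$.

\subsection{Construction of the Data}

Set
\[
\lambda=\log2,\qquad \mu=C_2\{S+\log_2(1/\varepsilon)\},\qquad M=2^\mu,\qquad K=C_1\mu,\qquad\delta=2^{-K}.
\]
A replication number $R$ and the integers $C_1,C_2$ are large absolute constants, chosen in this order. We start with regression coefficients $\theta_0,\ldots,\theta_\nu$ and write
\[
z_2=M\theta_2/\lambda,\qquad z_j=\theta_j/(M\lambda)\quad(j\in[\nu],\ j\ne2).
\]

\noindent\textbf{Anchor cells.}
Place the category counts $(R,R,R)$ at the zero covariate vector. Place the counts $(R,R,2R)$ at the covariate vector with predictor $\theta_0$, and put $\xi_0=\theta_0-\lambda$. A \emph{gate} introduces a new coefficient $\theta_g$ and selects at most two distinct earlier coefficients. Its residual $\xi_g$ is the sum of $\theta_g$ and the selected coefficients. For each gate, place the counts $(R,R,R)$ at the binary covariate vector with predictor $\xi_g$. All these cells are called \emph{anchors}.

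The pair $(\bm z,\bm\xi)$ is an affine reparameterization of $\bm\theta$. At $\bm\xi=\bm0$, each gate computes minus the sum of its selected coefficients. A bounded number of gates thus suffices to produce zero, negate, copy, add, or double. Multiplication by an integer takes a number of gates proportional to its bit length.

\medskip
\noindent\textbf{Observations that impose the polytope.}
Use gates to compute coefficients $h_0,\ldots,h_r$ whose values at $\bm\xi=\bm0$ are
\begin{equation}
h_0^\circ=\lambda(2K-3\mu-z_2/M),\qquad
h_i^\circ=\lambda\{2K-Mf_i(\bm z)\},\quad i\in[r].
\end{equation}
If $M\theta_0$, $M^2\theta_2$, $2K\theta_0$, and $3\mu\theta_0$ are each computed once, this takes $N_0=O(S+\mu+\log K)$ gates. Induction over the gates gives
\begin{equation}
\label{eq:herror}
|h_i-h_i^\circ|\le2^{N_0+1}\|\bm\xi\|_\infty.
\end{equation}
Add one observation of category 3 with predictor $h_i$ for each $i=0,\ldots,r$. We call these the \emph{top observations}.

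\medskip
\noindent\textbf{Observations that determine the score.}
For an integer $0<L<2^K$, compute $L\theta_0$ by Horner's rule, starting from a gate that produces zero. Each of the $K$ rounds uses five gates. From the current value $x$ they produce $-x$, a second copy of $-x$, then $2x$, then $-2x-c\theta_0$, and finally $2x+c\theta_0$, where $c$ is the next binary digit of $L$. A round at most doubles the error and adds at most $6\|\bm\xi\|_\infty$ to it. One further gate negates the result, and we denote its coefficient by $-v$. Two more gates add $\theta_1$, and we denote the resulting coefficient by $-v+w$. Then
\begin{equation}
\label{eq:verror}
|v-L\lambda|\le7\delta^{-1}\|\bm\xi\|_\infty,
\qquad |w-M\lambda z_1|\le2\|\bm\xi\|_\infty.
\end{equation}
Add one observation of category 1 with predictor $-v$ and one of category 2 with predictor $-v+w$. We call them the \emph{pair}.

The number of anchors, $N=N_0+5K+6$, does not depend on $L$. We may therefore set $Q=RN$ and $\kappa=Q/(Q+1)$, and then choose $L$ with
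\begin{equation}
\label{eq:L}
\bigl|L-2^K/\sqrt{8\kappa\lambda}\bigr|\le1.
\end{equation}
This completes the data $\D$. They are computed in time polynomial in $S+\log(1/\varepsilon)$ and consist of $O(S+\log(1/\varepsilon))$ observations. Every covariate vector is binary with at most three ones.

\subsection{Global Approximation of the Likelihood}

We treat $\D$ and $\D^+$ together. Let $\Lambda=c_0-\ell$, where $c_0$ is the sum of the saturated log-likelihoods of the anchors, $-2\lambda$ for the pair, and $-2\lambda$ for the switch if it is present. Correspondingly,
\[
\Lambda=\Lambda_{\rm anc}+\Lambda_{\rm top}+\Lambda_{\rm pair}+\Lambda_{\rm sw}.
\]
Here $\Lambda_{\rm pair}\ge-2\lambda$, the other terms are nonnegative, and $\Lambda_{\rm sw}=0$ for $\D$. Define
\begin{gather*}
\sigma=2\lambda\delta^2M^2,\qquad \rho=8\delta^2M,\qquad J=(2\delta^2M^3-\Lambda)/\sigma,\\
\psi=\phi/\rho,\qquad s=a-\phi v,\qquad t=\phi L\lambda.
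\end{gather*}
Thus $J$ is an increasing affine function of $\ell$.

Constants in $O(\cdot)$ are absolute. With $A=2^{N_0+1}MK$, write $\Ot(x)$ for a quantity of absolute value at most $CA^Cx$, where the absolute constant $C$ does not depend on $C_1$ or $C_2$. We use finitely many such bounds. Since $\log A=O(\mu+\log K)$, we can fix $C_1$ so that each factor $CA^C$ is at most $\delta^{-1/10}$. After this choice, $\log A=O(\mu)$.

\begin{lemma}
\label{lem:approx}
The following hold for both $\D$ and $\D^+$.
\begin{enumerate}[(a)]
\item At every parameter with $J\ge-5$,
\begin{equation}
\label{eq:local}
\|\bm z\|_\infty=\Ot(1),\qquad a,\,b,\,s,\,\|\bm\xi\|_\infty=\Ot(\delta),\qquad\phi=\Ot(\delta^2),
\end{equation}
and $\Lambda_{\rm top},\Lambda_{\rm sw}=\Ot(\delta^2)$. Moreover, some $\bar{\bm z}\in P$ with $\|\bm z-\bar{\bm z}\|_\infty\le\varepsilon/100$ satisfies
\begin{equation}
\label{eq:upper}
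J\le2\psi\bar z_1-\bar z_2-\psi^2-\frac1{4\sigma}\Bigl(a-\frac t{Q+1}\Bigr)^2+\varepsilon.
\end{equation}
\item For every $\bm z\in P$ and $\psi\in[0,1]$, some parameter with $\phi=\rho\psi$ has $J\ge2\psi z_1-z_2-\psi^2-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first locate the parameters with $J\ge-5$. For these, $\Lambda\le\Ot(\delta^2)\le1/2$, so each nonnegative part of $\Lambda$ is at most 2. An anchor with predictor $u$ contributes $R$ times one of two fixed coercive functions of the log odds $(a+\phi u,b+u)$. These functions have positive definite Hessians and minimum value zero, attained at $(0,0)$ and $(0,\lambda)$, respectively. For $R$ large it follows that $|a|$, $|b|$, and all $|b+\xi_g|$ are at most $1/200$. Hence, for an absolute $c>0$,
\[
\|\bm\xi\|_\infty\le1/100,\qquad \Lambda_{\rm anc}\ge c\,(a^2+b^2+\|\bm\xi\|_\infty^2).
\]
Equations~\ref{eq:verror} and~\ref{eq:L} now give $1/(5\delta)\le v\le1/\delta$.

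Since $-\log\pi_3(h_i)\ge-b-h_i$, we have $h_i\ge-3$. Applying this and Equation~\ref{eq:herror} to the forms $\pm z_j-1$ yields $\|\bm z\|_\infty=\Ot(1)$. Consequently $w$ and all $h_i$ are $\Ot(1)$. Omitting category 3 from the denominators of the pair gives
\begin{equation}
\label{eq:pair}
\Lambda_{\rm pair}\ge\log(1+e^s)+\log(1+e^{-s-\phi w})-2\lambda
\ge2\log\cosh(s/2)-\phi|w|.
\end{equation}
Also $\phi=(a-s)/v\le5\delta(|a|+|s|)$. Combining these bounds, we obtain
\[
a^2+b^2+\|\bm\xi\|_\infty^2+\min(s^2,|s|)\le\Ot(\delta^2)+\Ot(\delta)(|a|+|s|).
\]
This excludes $|s|>1$ and then gives Equation~\ref{eq:local}. It follows that $\Lambda_{\rm pair}\ge-\Ot(\delta^2)$, so $\Lambda_{\rm top}$ and $\Lambda_{\rm sw}$ are $\Ot(\delta^2)$.

Next we expand $\Lambda$ at any parameter satisfying Equation~\ref{eq:local}. Factor the likelihood of each anchor into that of category 1 against category 2 and that of category 3 against the rest. The first factor contributes $2R\log\cosh\{(a+\phi u)/2\}=Ra^2/4+\Ot(\delta^3)$. The second contributes a nonnegative amount, whose sum over the anchors we call $\Lambda_{\rm bin}$. The first inequality in Equation~\ref{eq:pair} is an equality up to $O(\delta^3)$, because $v\ge1/(5\delta)$ and $w=\Ot(1)$. Equation~\ref{eq:verror} gives $v=L\lambda+\Ot(1)$, and therefore
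\begin{equation}
\label{eq:s}
s=a-t+\Ot(\delta^2).
\end{equation}
Taylor expansion and completion of the square yield
\begin{align}
\Lambda_{\rm anc}+\Lambda_{\rm pair}
&=\frac{Qa^2}4+\frac{(a-t)^2}4-\frac{\phi M\lambda z_1}2+\Lambda_{\rm bin}+\Ot(\delta^3)\nonumber\\
&=\sigma(\psi^2-2\psi z_1)+\frac{Q+1}4\Bigl(a-\frac t{Q+1}\Bigr)^2+\Lambda_{\rm bin}+\Ot(\delta^3).
\label{eq:quad}
\end{align}
Here we used $\kappa t^2/4=\sigma\psi^2\{1+O(\delta)\}$, which follows from Equation~\ref{eq:L}, and $\psi=\Ot(1)$.

Top observation $i$ contributes $\log(1+X_i)$, where
\[
X_i=e^{-b-h_i}(1+e^{a+\phi h_i})=2e^{-h_i^\circ}\{1+\Ot(\delta)\}.
\]
If $J\ge-5$ or $\bm z\in P$, then every $X_i$ is $\Ot(\delta^2)$, and so
\begin{equation}
\label{eq:top}
\Lambda_{\rm top}=2\delta^2M^3\,2^{z_2/M}+2\delta^2\sum_{i=1}^r2^{Mf_i(\bm z)}+\Ot(\delta^3).
\end{equation}
In particular $2^{Mf_i(\bm z)}=\Ot(1)$, which means $f_i(\bm z)\le O(\mu/M)$.

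We use the following form of Hoffman's bound \citep[Theorem~10.5]{schrijver}. Suppose that $F\bm z\le\bm g$ is feasible in $\R^\nu$ and that the inverses of all nonsingular submatrices of $F$ have entries of absolute value at most $\Delta$. Then, for $\eta\ge0$, every solution of $F\bm z\le\bm g+\eta\bm1$ is within $\nu\Delta\eta$ of a solution of $F\bm z\le\bm g$ in the maximum norm. For our system, Cramer's rule permits $\Delta=2^S$. Thus $\bm z$ is within $O(S2^S\mu/M)$ of some $\bar{\bm z}\in P$, and this is at most $\varepsilon/100$ for $C_2$ large. In particular $|z_1|,|z_2|\le2$. Expanding $2^{z_2/M}$ and adding Equations~\ref{eq:quad} and~\ref{eq:top} gives
\begin{equation}
\label{eq:master}
\begin{split}
J={}&2\psi z_1-z_2-\psi^2+O(1/M)\\
&-\frac1\sigma\Bigl\{\frac{Q+1}4\Bigl(a-\frac t{Q+1}\Bigr)^2+\Lambda_{\rm bin}+\Lambda_{\rm sw}+2\delta^2\sum_{i=1}^r2^{Mf_i(\bm z)}\Bigr\}.
\end{split}
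\end{equation}
For $C_2$ large, the error $O(1/M)$ is at most $\varepsilon/2$. Then $J\ge-5$ implies $\psi\le6$, so replacing $\bm z$ by $\bar{\bm z}$ in the first line costs at most $13\varepsilon/100$. This proves (a).

For (b), take the given $\bm z$ and $\psi$ and set
\[
\bm\xi=\bm0,\qquad a=\frac t{Q+1},\qquad b=\log\frac{1+e^a}2,\qquad u_*=-\frac{L\lambda}{Q+1}.
\]
Equation~\ref{eq:local} holds and $\bm z\in P$, so Equation~\ref{eq:master} applies. Only the anchor with predictor $\theta_0$ contributes to $\Lambda_{\rm bin}$, and its contribution is $O(\phi^2)$. Since $a+\phi u_*=0$ and $u_*\le-\delta^{-1/2}$, we have $\Lambda_{\rm sw}=2\log(1+e^{b+u_*}/2)=O(\delta^3)$. The expression in braces is thus at most $2r\delta^2+\Ot(\delta^3)=O(\sigma/M)$, which proves (b).
\end{proof}

The lemma controls every parameter with high likelihood, however far it lies from the origin. Approximation of values alone cannot distinguish a maximum at $\phi=0$ from one very close to it. The next proof settles this with the likelihood equation for $\phi$.

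\begin{theorem}
\label{thm:profile}
There is an absolute $\varepsilon_0>0$ with the following property. For every $P$ as above and every power of two $\varepsilon\le\varepsilon_0$, the data $\D$ are regular, have overlap in the encompassing model, and satisfy:
\begin{enumerate}[(a)]
\item For $\psi\in[0,1]$, the maximum of $J$ subject to $\phi=\rho\psi$ is within $\varepsilon$ of $\Psi(\psi)$.
\item If $\Psi^*>\Psi(0)+2\varepsilon$, then every MLE for $\D$ has $\phi>0$, and $\D^+$ has a finite MLE.
\item If every $\bm z\in P$ with $(z_1)_+^2-z_2\ge\Psi^*-2\varepsilon$ has $z_1\le-1/2$, then every MLE for $\D$ has $\phi=0$, and $\D^+$ has no finite MLE.
\end{enumerate}
\end{theorem}

\begin{proof}
A direction in the encompassing model consists of two affine functions of $\bm x$, for categories 2 and 3. Suppose that it weakly favors every observed category. Both functions then vanish at all anchors, so in each of them the intercept, the coefficient $\theta_0$, and all gate residuals are zero. The predictors $h_i$ belonging to $\pm z_j-1$ are then opposite nonzero multiples of $\theta_j$. Comparing category 3 with category 1 at these observations shows that the function for category 3 is zero. Comparing it with category 2 shows the same for category 2. This proves both overlap and regularity. By Proposition~\ref{prop:splits}, $\D$ has a finite MLE and Lemma~\ref{lem:switch} applies.

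Part (a) follows from the two parts of Lemma~\ref{lem:approx}. For either data set, the same lemma shows that $\{J\ge\Psi^*-\varepsilon\}$ is nonempty and that its points satisfy
\[
\Psi^*-2\varepsilon\le\Psi(\psi)\le\Psi(0)+2\psi.
\]
Under the hypothesis of (b), $\phi$ is therefore bounded away from zero on this set, and Lemma~\ref{lem:switch}(a) completes the proof of (b).

For (c), by Lemma~\ref{lem:switch}(b) it suffices to exclude a maximizer with $\phi>0$ for either data set. Suppose that one exists. It has $J\ge\Psi^*-\varepsilon$, so Equation~\ref{eq:upper} gives $(\bar z_1)_+^2-\bar z_2\ge\Psi^*-2\varepsilon$, and hence $\bar z_1\le-1/2$. Since $-\bar z_2\le\Psi^*$, the same equation gives
\[
\psi+\frac1{4\sigma}\Bigl(a-\frac t{Q+1}\Bigr)^2\le2\varepsilon.
\]
Thus $t$ and $a$ are $O(\sqrt\varepsilon\,\delta M)$, and Equation~\ref{eq:s} yields $vs=O(\sqrt\varepsilon M)+\Ot(\delta)$. Now consider
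\[
\frac{\partial\Lambda}{\partial\phi}=\sum_iu_i\bigl(\pi_2(u_i)-1\{y_i=2\}\bigr).
\]
The anchors contribute $\Ot(\delta)$, because their fitted probabilities are within $\Ot(\delta)$ of the observed proportions. The top observations contribute $\Ot(\delta^2)$. At both observations of the pair, $\pi_2=1/2+s/4+\Ot(\delta^2)$, so the pair contributes $-vs/2-w/2+\Ot(\delta)$.

If the switch is present, then $\Lambda_{\rm sw}\ge-2\log\{1-\pi_3(u_*)\}$ gives $\pi_3(u_*)=\Ot(\delta^2)$. As $\pi_3(u)\ge1/4$ for $u\ge0$, we have $u_*<0$. Its contribution $u_*\{2\pi_2(u_*)-1\}$ is therefore positive by Lemma~\ref{lem:switch}(b). Finally, $z_1\le-1/2+\varepsilon/100$ and Equation~\ref{eq:verror} give $-w/2\ge M/6-\Ot(\delta)$. Altogether,
\[
\frac{\partial\Lambda}{\partial\phi}\ge\frac M6-O(\sqrt\varepsilon M)-\Ot(\delta)>0
\]
for $\varepsilon_0$ small. Decreasing $\phi$ increases the likelihood, a contradiction.
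\end{proof}

\section{Existence of Maximum Likelihood Estimates}
\label{sec:existence}

\subsection{Three Response Categories}

We need a small polytope whose projection touches a parabola at exponentially many points. The following is a recursive variant of the device of \citet{matsui}, with products relaxed as in \citet{mccormick}. Let $P_k$ have coordinates $z_1,z_2$ and $\chi_j,t_j,p_j,q_j$ for $j\in[k]$, all in $[-1,1]$. With $t_{k+1}=q_{k+1}=0$, its further constraints are
\begin{gather*}
\chi_j\ge0,\qquad p_j\ge0,\qquad p_j\ge t_{j+1}-(1-\chi_j)/3,\\
4t_j=\chi_j+t_{j+1},\qquad16q_j=\chi_j+2p_j+q_{j+1},\qquad
z_1=t_1+\tfrac12,\qquad z_2=q_1+t_1+\tfrac14.
\end{gather*}
After clearing denominators, the system has size $O(k)$. It implies $z_1=\frac12+\sum_j4^{-j}\chi_j$.

\begin{lemma}
\label{lem:parabola}
Let $d(\bm\chi)=\max_j\min(\chi_j,1-\chi_j)$. On $P_k$,
\[
z_2-z_1^2\ge16^{-k}d(\bm\chi)/6.
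\]
Every $\bm\chi\in[0,1]^k$ extends to a point of $P_k$, and the extension can be chosen with $z_2=z_1^2$ if $\bm\chi$ is binary.
\end{lemma}

\begin{proof}
The equations give $z_2-z_1^2=q_1-t_1^2$ and
\[
16(q_j-t_j^2)=\chi_j(1-\chi_j)-2(\chi_jt_{j+1}-p_j)+(q_{j+1}-t_{j+1}^2).
\]
Averaging the two lower bounds on $p_j$ with weights $1-\chi_j$ and $\chi_j$ gives $\chi_jt_{j+1}-p_j\le\chi_j(1-\chi_j)/3$. Hence $q_1-t_1^2\ge\sum_j16^{-j}\chi_j(1-\chi_j)/3$, which implies the inequality. For the extension, take $p_j=\chi_jt_{j+1}$. Induction gives $0\le t_j\le1/3$ and $0\le q_j\le1/9$, so all constraints hold. For binary $\bm\chi$, the recursion gives $q_j=t_j^2$.
\end{proof}

\begin{theorem}
\label{thm:hard}
Consider regular three-category data whose covariate vectors are binary and have at most three ones. The number of covariates is part of the input.
\begin{enumerate}[(a)]
\item It is NP-hard to decide whether the ordered stereotype model has a finite MLE.
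\item For such data with overlap in the encompassing model, it is NP-hard to distinguish the case in which every MLE has $\phi_2>0$ from the case in which every MLE has $\phi_2=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-SAT formula in $k$ variables with exactly three literals per clause. Represent its literals by $\chi_j$ and $1-\chi_j$. Let $P^0$ be the part of $P_k$ on which the literals of each clause sum to at least one. It is nonempty, since $\bm\chi=\bm1/2$ is feasible. Put $\gamma=16^{-k}/36$, and let $P$ consist of all $(z_1,z_2,\eta,\bm z^0)$ with
\[
0\le\eta\le1,\qquad\bm z^0\in\eta P^0,\qquad(z_1,z_2)=(z_1^0,z_2^0)+(1-\eta)(-1,\gamma).
\]
The condition $\bm z^0\in\eta P^0$ is expressed by multiplying the constant terms of $P^0$ by $\eta$. Thus $P$ has polynomial size, and all its coordinates lie in $[-1,1]$. Apply Theorem~\ref{thm:profile} with the largest power of two $\varepsilon\le\min(\varepsilon_0,\gamma/8)$.

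Since $z_2\ge z_1^2\ge1/4$ on $P^0$, we have $\Psi(0)=-\gamma$. If the formula is satisfiable, Lemma~\ref{lem:parabola} gives $\Psi^*\ge0$, and Theorem~\ref{thm:profile}(b) applies.

Suppose that the formula is unsatisfiable. At any point of $P^0$, rounding $\bm\chi$ to a nearest binary vector falsifies a clause. The three literals of that clause are each at most $d(\bm\chi)$ and sum to at least one. Hence $d(\bm\chi)\ge1/3$, and $z_1^2-z_2\le-2\gamma$ on $P^0$. By convexity, on $P$,
\[
(z_1)_+^2-z_2\le-(1-\eta)\gamma-2\eta\gamma=-\gamma-\eta\gamma.
\]
Therefore $\Psi^*=-\gamma$. Every point within $2\varepsilon$ of this value has $\eta\le1/4$, and so $z_1\le2\eta-1\le-1/2$. Theorem~\ref{thm:profile}(c) applies. The data $\D^+$ prove (a), and the data $\D$ prove (b).
\end{proof}

With fixed scores, a separating direction is a short proof that no MLE exists. By part (a), nonexistence with one estimated score is coNP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, it therefore has no system of certificates of polynomial length that can be verified in polynomial time. Part (b) shows that difficulty remains when existence is guaranteed. The equality $\phi_2=0$ is the statement that the covariates do not distinguish the first two categories \citep{anderson}.

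\subsection{One Categorical Predictor}

The preceding construction uses exponentially small scores and likelihood differences. With more categories, such small differences are unnecessary. We now consider two-way tables, with one indicator covariate for each row except the first. The construction uses the familiar agreement between association and correlation models near independence \citep{goodman85}.

For admissible scores, let $p_j=\phi_{j+1}-\phi_j$, so that $\bm p$ ranges over the probability simplex in $\R^{m-1}$. Let $\bm\phi_c$ be $\bm\phi$ minus its mean, and note that $1/2\le\|\bm\phi_c\|^2\le m/4$. For a symmetric integer matrix $H$ of order $m-1$ with entries of absolute value at most $20m$, define
\[
\Phi(\bm\phi)=\frac{\bm p'H\bm p}{\|\bm\phi_c\|^2},\qquad
\mathcal N=\{\bm\phi:\Phi(\bm\phi)\ge\Phi^*-m^{-2}\},
\]
where $\Phi^*$ is the maximum over admissible scores.

\begin{lemma}
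\label{lem:table}
From $H$ one can construct in polynomial time a regular table with $m$ columns and total count $m^{O(1)}$ such that:
\begin{enumerate}[(a)]
\item If $\phi_2>0$ throughout $\mathcal N$, then $\{\ell\ge\sup\ell-1\}$ is compact.
\item If $\partial\Phi/\partial\phi_2\le-1$ throughout $\mathcal N$, then no finite MLE exists.
\end{enumerate}
\end{lemma}

\begin{proof}
The form $\bm p'H\bm p$ is invariant under a common shift of the scores. It can therefore be written as $\sum_{j<l}c_{jl}(\phi_j-\phi_l)^2$ with integers $c_{jl}=O(m)$. Let $c=1+\max|c_{jl}|$, and let $B$ be a positive integer chosen below. For each $j<l$, take $c+c_{jl}$ copies of each of the vectors $\pm B(\bm e_j-\bm e_l)\in\R^m$. List them as $\bm g_1,\ldots,\bm g_r$, the rows of a matrix $G$. They sum to zero, and with $\bm f=\bm\phi_c/\|\bm\phi_c\|$,
\begin{equation}
\label{eq:rayleigh}
\tfrac12\|G\bm f\|^2=B^2\{\Phi(\bm\phi)+cm\}.
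\end{equation}
For a large absolute integer $C$, put $E=3+2\log m$, $B=Cmr\lceil E\rceil$, $Z=10rB$, and $T=CmrZ^3$. Give row $i$ the positive counts $n_{ij}=T^2+Tg_{ij}$. These rows satisfy Proposition~\ref{prop:splits}. Append the switch as a last row, and write $\ell_*\le0$ for its log-likelihood.

Let $\theta_i$ be the predictor of row $i\le r$, and let $\bar\theta$ be the mean of these predictors. After centering and multiplication by $T$, the vector $\bm\alpha+\theta_i\bm\phi$ becomes
\[
\bm\zeta_i=\bar{\bm\zeta}+t_i\bm f,\qquad t_i=T\|\bm\phi_c\|(\theta_i-\bar\theta).
\]
For each $\bm\phi$, the vectors $\bar{\bm\zeta}\in\R^m$ and $\bm t\in\R^r$ range over all vectors with zero sum. Up to an additive constant, which we drop, $\ell=\sum_iF_i(\bm\zeta_i)+\ell_*$, where
\[
F_i(\bm\zeta)=\bm g_i'\bm\zeta-mT^2\log\Bigl(\frac1m\sum_je^{\zeta_j/T}\Bigr).
\]
For centered $\bm\zeta$ with $\|\bm\zeta\|\le Z$, this differs from $\bm g_i'\bm\zeta-\|\bm\zeta\|^2/2$ by $O(mZ^3/T)\le1/r$. Hence $F_i\le B^2+1$ on this ball and $F_i\le-Z^2/4$ on its boundary. By concavity and $F_i(\bm0)=0$, the latter bound also holds outside. Thus $\ell<-E$ unless all $\|\bm\zeta_i\|\le Z$, and in that case
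\[
\Bigl|\sum_iF_i(\bm\zeta_i)-\tfrac12\bigl(\|G\bm f\|^2-\|\bm t-G\bm f\|^2-r\|\bar{\bm\zeta}\|^2\bigr)\Bigr|\le1.
\]
Taking a maximizer of $\Phi$ together with $\bm t=G\bm f$, $\bar{\bm\zeta}=\bm0$, and $u_*=\bar\theta$ shows that $\sup\ell\ge B^2(\Phi^*+cm)-E+2\ge-E+2$. Consequently, on $\{\ell\ge\sup\ell-1\}$,
\begin{equation}
\label{eq:tablelocal}
B^2\{\Phi^*-\Phi(\bm\phi)\}+\tfrac12\|\bm t-G\bm f\|^2+\tfrac r2\|\bar{\bm\zeta}\|^2-\ell_*\le E.
\end{equation}
In particular $\bm\phi\in\mathcal N$. Since $\mathcal N$ is compact, Lemma~\ref{lem:switch}(a) proves (a).

For (b), suppose that a maximizer exists, and differentiate $\ell$ there in the direction that changes $(\phi_2,\alpha_2)$ at the rates $(1,-\bar\theta)$. The switch contributes $(u_*-\bar\theta)\{1-2\pi_2(u_*)\}$. The second factor lies in $(0,1)$ by Lemma~\ref{lem:switch}(b). The first is at most $E+1$, because $\pi_1(u_*)\ge e^{-E}$ and
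\[
\log\{\pi_m(u_*)/\pi_1(u_*)\}=u_*-\bar\theta+(\bar\zeta_m-\bar\zeta_1)/T.
\]
For the other rows, $n_{i2}-mT^2\pi_2(\theta_i)=T(g_{i2}-\zeta_{i2})+O(Z^2)$. As $\sum_it_i=0$, they contribute
\[
\|\bm\phi_c\|^{-1}\bigl(\bm t'G\bm e_2-\|\bm t\|^2f_2\bigr)+O(1).
\]
At $\bm t=G\bm f$, the leading term equals $B^2\,\partial\Phi/\partial\phi_2$, by differentiation of Equation~\ref{eq:rayleigh}. Using Equation~\ref{eq:tablelocal} and $\|G\|\le B\sqrt{2r}$, the whole derivative is at most $-B^2+O(B\sqrt{rE}+E)<0$. Since $\phi_2>0$ by Lemma~\ref{lem:switch}(b), the opposite direction is admissible and increases $\ell$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:table}
For regular two-way tables whose numbers of rows and columns are part of the input, deciding whether the ordered stereotype model has a finite MLE is NP-hard and coNP-hard. For every fixed $0<\eta<1$, this remains true under the promise that $\{\ell\ge\sup\ell-n^{1-\eta}\}$ is compact whenever a finite MLE exists.
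\end{theorem}

\begin{proof}
Let $\Gamma$ be a graph with adjacency matrix $A_\Gamma$ and clique number $\omega(\Gamma)$. By \citet{motzkin}, the maximum of $\bm p'A_\Gamma\bm p$ on the simplex is $1-1/\omega(\Gamma)$. The quadratic form of
\[
H(\Gamma,k)=(2k-1)A_\Gamma-(2k-3)\bm1\bm1'
\]
therefore has maximum $2-(2k-1)/\omega(\Gamma)$. For graphs with at most $m$ vertices, this is at least $1/m$ if $\omega(\Gamma)\ge k$ and at most $-1/m$ otherwise. The reduction of \citet{karp} shows that deciding $\omega(\Gamma)=k$ is NP-hard for $k$-partite graphs with $k\ge2$ nonempty parts. We start from such a graph.

In both reductions, $[m-1]$ is partitioned into sets $I\ni1$ and $I'\ni2$. One diagonal block of $H$ comes from a graph, the other is the $1\times1$ zero matrix, and all entries between the blocks are $-20m$. The entries within the blocks lie in $[-2m,2]$. Hence $0\le\Phi^*\le4$, and $|\Phi|\le4$ on $\mathcal N$. Put $x=\sum_{j\in I}p_j$. If $x\le1/4$, then $(H\bm p)_1-(H\bm p)_2\le-8m$. At points of $\mathcal N$ with $x\le1/4$ we thus have
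\begin{equation}
\label{eq:slope}
\frac{\partial\Phi}{\partial\phi_2}
=\frac{2\{(H\bm p)_1-(H\bm p)_2\}-2\Phi\,(\bm\phi_c)_2}{\|\bm\phi_c\|^2}\le-1.
\end{equation}
If the maximum for the graph block is at least $1/m$, then $\Phi^*\ge4/m^2$, so $\Phi>0$ on $\mathcal N$. If it is at most $-1/m$ and $\bm p$ has mass $y$ on that block, then $\bm p'H\bm p\le-y/m$. In this case $\Phi\le-4y/m^2$, so $y\le1/4$ on $\mathcal N$.

For NP-hardness, form $\Gamma^+$ by adding a vertex, numbered 1, that is adjacent to all vertices of $\Gamma$. Use the block $H(\Gamma^+,k+1)$ on $I$, and take $I'=\{2\}$. If $\omega(\Gamma)=k$, then $\Phi>0$ on $\mathcal N$. This forces $\phi_2=p_1>0$, because $\Gamma$ has no clique of size $k+1$, and Lemma~\ref{lem:table}(a) applies. Otherwise $x\le1/4$ on $\mathcal N$, and Equation~\ref{eq:slope} shows that Lemma~\ref{lem:table}(b) applies.

For coNP-hardness, take $I=\{1\}$ and use $H(\Gamma,k)$ on $I'$. If $\omega(\Gamma)=k$, then on $\mathcal N$
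\[
0<\bm p'H\bm p\le2(1-x)^2-40m\,x(1-x).
\]
Hence $x\le1/4$, and no finite MLE exists. Otherwise $\phi_2=x\ge3/4$ on $\mathcal N$, and Lemma~\ref{lem:table}(a) applies.

Finally, if the table has total count $n_0$, multiply every count by $W=n_0^{\lceil1/\eta\rceil}$. This multiplies $\ell$ by $W\ge(Wn_0)^{1-\eta}$ and establishes the promise.
\end{proof}

Under the promise, an MLE that exists exceeds the limiting log-likelihood of every divergent sequence by at least $n^{1-\eta}$. Deciding existence is hard even with this margin.

\section{Multiple Local Maxima under Overlap}
\label{sec:modes}

We return to three categories. Under overlap, each fixed score gives a strictly concave problem with one solution. Theorem~\ref{thm:profile} shows how the values of these solutions can vary with the score.

\begin{theorem}
\label{thm:modes}
For every $k\ge1$ there are regular three-category data with $n=O(k)$ observations such that every covariate vector is binary with at most three ones, the encompassing model has overlap, and the ordered stereotype likelihood has at least $2^k$ strict local maxima with $0<\phi_2<1$.
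\end{theorem}

\begin{proof}
Take $P=P_k$. Then
\[
\Psi(\psi)=-\min_{P_k}\{(\psi-z_1)^2+(z_2-z_1^2)\}.
\]
By Lemma~\ref{lem:parabola}, $\Psi$ vanishes at the $2^k$ points $\psi_{\bm\chi}=\frac12+\sum_j4^{-j}\chi_j$ with $\bm\chi\in\{0,1\}^k$. The intervals of length $4^{-k}$ centered at these points lie in $(0,1)$ and have disjoint interiors.

Let $\psi$ be an endpoint of one of these intervals. Its distance from every center is at least $4^{-k}/2$. At any point of $P_k$, the coordinate $z_1$ is within $d(\bm\chi)/3$ of some center. Therefore either $|\psi-z_1|\ge4^{-k}/4$ or $d(\bm\chi)\ge3\cdot4^{-k}/4$. In the second case Lemma~\ref{lem:parabola} gives $z_2-z_1^2\ge64^{-k}/8$. It follows that $\Psi(\psi)\le-64^{-k}/16$.

Apply Theorem~\ref{thm:profile} with the largest power of two $\varepsilon\le\min(\varepsilon_0,64^{-k-1})$. The data $\D$ have $O(k)$ observations. By part (a), the profile log-likelihood, as a function of $\psi$, is larger at the center of each interval than at its endpoints. It thus has a local maximum inside each interval.

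For fixed $\phi_2$, overlap gives a maximizer in $\bm\beta$. The Hessian in $\bm\beta$ is everywhere negative definite, because the structure vectors span the parameter space. The maximizer is therefore unique, and by the implicit function theorem the profile is real analytic on $(0,1)$. Since the profile is not constant, its local maxima are strict. Each of them, together with its unique maximizer in $\bm\beta$, is a strict local maximum of $\ell$.
\end{proof}

The theorem counts local maxima and does not assert that their heights are equal. The valleys between them are exponentially shallow in $n$. Replicating the data deepens the valleys without moving the maxima.

\section{Conclusion}

Linearity of the thresholds is essential to the theory of latent polyhedral models, even when the departure from it is one scalar in a standard ordinal model. With three categories and sparse binary covariates, one estimated stereotype score makes existence NP-hard and permits exponentially many local maxima under overlap. With many categories, existence is NP-hard and coNP-hard on two-way tables.

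These are worst-case results and do not describe typical data. They do delimit what a general diagnostic can offer. For regular data, $m-1$ linear programs decide whether all likelihood regions are bounded. When this check fails, an MLE may still exist, and no polynomial-time procedure settles every such case unless $\mathrm{P}=\mathrm{NP}$.

The number of covariates grows in all our lower bounds. We leave open the complexity of existence, and the largest possible number of local maxima, when that number is fixed.

\end{document}
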